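# Optimal Prediction of Markov Sources from an Arbitrary Start via Marginal Envelopes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study next-symbol prediction under Kullback–Leibler loss from one trajectory of length $n$, with no assumption on the mixing or the initial law of the source. For stationary chains on $k$ states, Han, Jana and Wu showed that the minimax risk has order $(k^2/n)\log(n/k^2)$, and left open whether this rate extends to nonstationary chains. We show that it does not, and we determine the correct rate for all $k\ge3$ and $n\ge2$. From an arbitrary start, $k^2$ is replaced by $k^3$ for general chains and by $k^{5/2}$ for reversible chains. For chains of fixed order $m$, the stationary quantity $k^{m+1}$ becomes $k^{2m+1}$. For hidden Markov models with $k$ states and $\ell$ letters, $k(k+\ell)$ becomes $k^2(k+\ell)$ once $n$ is polynomially large. The upper bounds depend on the initial law through one quantity, the mass of the smallest measure that dominates all recent state marginals. Periodic phase can make this mass of order $k$, while under reversibility it is at most of order $\sqrt k$.

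## 1 Introduction

Predicting the next symbol of a Markov chain is a basic example of learning from dependent data. Estimating the transition matrix requires visits to every state, so estimation guarantees usually involve mixing times and stationary probabilities. Prediction needs only the row of the current state. Han, Jana and Wu [5] used this distinction to obtain optimal prediction rates without any mixing assumption, and Han, Jiang and Wu [6] extended the theory to hidden Markov models. Both results assume that the source starts in its stationary law. We address a question left open in the concluding discussion of [5]: what is the optimal risk when the source may start anywhere?

This question matters most when mixing is slow. A rapidly mixing source soon forgets its start. A slowly mixing source that begins at a prompt, a reset or an intervention need not approach stationarity during the observation period. Comparing the initial law with the stationary law $\pi$ can cost a factor $1/\min_x\pi(x)$, which is unbounded even for fixed $k$.

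The existing method converts compression into prediction. A universal code has small loss on average over time, and stationarity allows this average to be moved to the last step. Without stationarity, the last step can be atypical for two reasons. First, a periodic source may face a difficult prediction only once per cycle, and its initial phase can place that prediction at time $n+1$. Second, a source may spend almost the whole trajectory in uninformative states and reach the informative ones just before time $n$. The first effect is persistent and the second is transient.

We measure both effects by the *marginal envelope*, the pointwise maximum of the state laws over the second half of the trajectory. Its mass $\kappa_n$ bounds the factor by which the effective sample size is reduced. This mass equals one under stationarity and never exceeds the number of states. For reversible chains on $k$ states we prove that it is $O(\sqrt k)$, whatever the spectrum and the stationary law. Matching lower bounds show that these factors cannot be avoided.

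In the following table, an entry $\Delta$ means that the minimax risk has order $(\Delta/n)\log(n/\Delta)$. For the Markov classes this holds once $n$ exceeds a constant multiple of $\Delta$. For hidden Markov models it holds once $n$ is polynomially large.

| Source class | Stationary start [5, 6] | Arbitrary start (this paper) |
|---|---|---|
| Reversible chains on $k$ states | $k^2$ | $k^{5/2}$ |
| All chains on $k$ states | $k^2$ | $k^3$ |
| Chains of fixed order $m$ on $k$ letters | $k^{m+1}$ | $k^{2m+1}$ |
| Hidden Markov models, $k$ states and $\ell$ letters | $k(k+\ell)$ | $k^2(k+\ell)$ |

Appendix A compares these results with earlier work, including the hitting-time examples of Norris, Peres and Zhai [8] that our lower bounds build on.

**Contributions.** We determine the cost of removing stationarity from Markov prediction.

- We bound the last-step risk of suffix-averaged predictors in terms of the envelope mass $\kappa_n$.
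- We identify the limit of $\kappa_n$ for a fixed chain, and prove the uniform bound $\kappa_n\le20\sqrt k$ for reversible chains when $n\ge8k$.
- We obtain the minimax risk up to constants for general, reversible and higher-order chains, including very large alphabets. One polynomial-time prediction rule attains all these rates.
- We obtain the corresponding rate for hidden Markov models, with a lower bound that holds even for binary observations.

## 2 Formulation

A source produces letters $X_1,X_2,\dots$, and a predictor maps $X_1^n$ to a distribution $\widehat Q(\cdot\mid X_1^n)$. The minimax risk of a class $\mathcal S$ of sources is

$$
\mathrm{Risk}_n(\mathcal S)=\inf_{\widehat Q}\ \sup_{\mathbb P\in\mathcal S}\ \mathbb E\,\mathrm{KL}\big(\mathbb P(X_{n+1}\in\cdot\mid X_1^n)\,\big\|\,\widehat Q(\cdot\mid X_1^n)\big).
$$

We consider three time-homogeneous classes, each with an arbitrary initial law.

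- $\mathcal M_{k,m}$ contains all chains of order $m$ on $k$ letters. The state is the context $Z_t=X_{t-m+1}^t$, and the next letter has law $p_{Z_t}$. We assume $n\ge2m$.
- $\mathcal R_k\subset\mathcal M_{k,1}$ contains the chains whose transition matrix is irreducible and reversible.
- $\mathcal H_{k,\ell}$ contains all hidden Markov models. Here $Z_t$ is a chain on $k$ states, and each $Z_t$ independently emits one of $\ell$ letters.

In each case $(Z_t)$ is a Markov chain. Given all states and letters up to time $t$, the law of the later letters depends only on $Z_t$. We write $\mathbb P_z$ for this law when $Z_t=z$, and $Y_1,Y_2,\dots$ for letters drawn from it.

Logarithms are natural. The symbols $c,C$ denote positive absolute constants, and a subscript on a constant or on $\asymp$ indicates dependence on that parameter. Rates are expressed through

$$
\psi(x)=\frac{\log(1+x)}{x}+\log\Big(1+\frac1x\Big).
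$$

Thus $\psi(x)\asymp(\log x)/x$ for $x\ge2$, and $\psi(x)\asymp\log(1/x)$ for $x\le1/2$. Each summand of $\psi$ is decreasing and becomes increasing when multiplied by $x$. Rescaling $x$ by a constant therefore changes each summand by at most that factor.

### 2.1 The stationary benchmark

Theorem 1 of [5] states that, for $3\le k\le\sqrt n/C$, the minimax risk over stationary chains on $k$ states has order

$$
\frac{k^2}{n}\log\frac n{k^2},\tag{1}
$$

and that the lower bound holds within irreducible reversible chains. Our proofs use this theorem only for the lower bounds when $k$ is below an absolute constant.

## 3 The marginal envelope

This section introduces the quantity that replaces stationarity and bounds it. Proofs are in Appendix B.

### 3.1 Transfer to the last step

Let $w=\lceil n/2\rceil$, and define the envelope mass

$$
\kappa_n=\sum_z\ \max_{n/2<t\le n}\mathbb P(Z_t=z).
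$$

If the state chain has $K$ states, then $1\le\kappa_n\le K$. A stationary source has $\kappa_n=1$.

**Lemma 1 (Suffix transfer).** *For any nonnegative functions $f_0,\dots,f_{w-1}$,*

$$
\frac1w\sum_{j<w}\mathbb E f_j\big(Z_{n-j},X_{n-j+1}^n\big)\le\frac{\kappa_n}{w}\max_z\ \mathbb E_z\sum_{j<w}f_j\big(z,Y_1^j\big).
$$

The windows on the left share their endpoint, as last-step prediction requires. The windows on the right share their starting point, so their sum is a cumulative loss along one trajectory.

### 3.2 The persistent contribution

Fix a finite chain and its initial law. Suppose that closed class $i$ has period $d_i$ and cyclic classes $S_{i,u}$, indexed by $u\in\mathbb Z_{d_i}$ in the order visited. Let

$$
b_{i,u}=\mathbb P\big(Z_t\in S_{i,u+t}\text{ for all large }t\big).
$$

These are the phase-offset absorption weights of Xu and Aggarwal [10], averaged over the initial law.

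**Proposition 1 (Limiting envelope).** *As $n\to\infty$, we have $\kappa_n\to\sum_i d_i\max_u b_{i,u}$.*

The limit equals one exactly when the offset is uniform within each class that is reached. It equals $d$ for an irreducible chain of period $d$ with a deterministic start. For a fixed chain, the lasting contribution to the envelope therefore comes from phase alone.

### 3.3 The transient contribution under reversibility

An irreducible reversible chain has period at most two, so its limiting envelope mass is at most two. A minimax bound must also cover chains whose transient behavior lasts for $n$ steps.

**Theorem 1 (Reversible envelope).** *Every source in $\mathcal R_k$ satisfies $\kappa_n\le20\sqrt k$ for all $n\ge8k$.*

The proof establishes a Harnack-type inequality in time. After even and odd times are separated, every marginal in a window of length about $n/\sqrt k$ is dominated by a constant times the sum of the two endpoint marginals.

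## 4 Prediction consequences of the envelope

We now turn Lemma 1 into risk bounds. Proofs are in Appendix C.

### 4.1 Markov chains

We use the suffix-averaged add-one rule of [5], restricted to the second half of the trajectory.

**Algorithm 1: Suffix-averaged add-one prediction**

1. For $0\le j<w$ and each letter $x$, let $N_j(x)$ count the times $t\in\{n-j,\dots,n-1\}$ with $Z_t=Z_n$ and $X_{t+1}=x$.
2. Set $\widehat p_j(x)=(N_j(x)+1)\big/\big(\sum_{x'}N_j(x')+k\big)$.
3. Return $\widehat Q=w^{-1}\sum_{j<w}\widehat p_j$.

**Theorem 2 (Markov prediction).** *Let $k\ge2$. On every source in $\mathcal M_{k,m}$, the risk of Algorithm 1 is at most*

$$
C_m\,\psi\Big(\frac{n}{\kappa_nk^{m+1}}\Big).
$$

The algorithm does not know $\kappa_n$. Applying Lemma 1 to the whole loss would multiply the stationary bound by $\kappa_n$, which is not sharp when $n$ is comparable to $\kappa_nk^{m+1}$ or smaller. We apply it only to the part of the loss above a threshold. This replaces $n$ by $n/\kappa_n$ inside the logarithm as well.

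### 4.2 Hidden Markov models

When the state is hidden, we condition on the state at the beginning of each suffix. The conditioning is used only in the analysis.

**Theorem 3 (Hidden-state prediction).** *Let $Q$ be a strictly positive law on words of length $w$, and suppose that $\mathrm{KL}(\mathbb P_z(Y_1^w\in\cdot)\|Q)\le R$ for every state $z$. Let $Q(\cdot\mid y_1^j)$ be its next-letter law after the prefix $y_1^j$. Then the predictor*

$$
\widehat Q=\frac1w\sum_{j<w}Q(\cdot\mid X_{n-j+1}^n)
$$

*has risk at most $\kappa_nR/w$. There is a single $Q$ for which $R=k(k+\ell)\log(n+1)$ is valid throughout $\mathcal H_{k,\ell}$.*

## 5 Minimax rates from an arbitrary start

The next two theorems show that the worst-case envelope bounds give the true cost of nonstationarity. Proofs are in Appendix D.

**Theorem 4 (Markov rates).** *For all $k\ge3$, $m\ge1$ and $n\ge2m$,*

$$
\mathrm{Risk}_n(\mathcal M_{k,m})\asymp_m\psi\Big(\frac n{k^{2m+1}}\Big),
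\qquad
\mathrm{Risk}_n(\mathcal R_k)\asymp\psi\Big(\frac n{k^{5/2}}\Big).
$$

*Algorithm 1 attains both rates. The first lower bound also holds over chains whose next-letter probabilities are all positive.*

For $m=1$ and $n\ge2k^3$, the risk has order $(k^3/n)\log(n/k^3)$. Hence (1) does not extend to nonstationary chains, even if they are required to be ergodic or reversible. Prediction without mixing remains possible: a small risk $\varepsilon$ needs $\Theta(k^3\varepsilon^{-1}\log(1/\varepsilon))$ observations.

**Theorem 5 (Hidden Markov rates).** *Let $k\ge20$, $\ell\ge2$, $n\ge k$ and $\Delta=k^2(k+\ell)$. Then*

$$
c\,\frac\Delta n\log\Big(1+\frac n\Delta\Big)\le\mathrm{Risk}_n(\mathcal H_{k,\ell})\le2\,\frac\Delta n\log(1+n).
$$

*For each fixed $\eta>0$, the risk therefore has order $\Delta\log(n)/n$ whenever $n\ge\Delta^{1+\eta}$.*

The lower bounds use the two effects from Section 3. For first-order chains, a constant fraction of the states forms a clock, and the unknown transitions are used once per revolution. This leaves about $n/k$ observations for about $k^2$ parameters. A reversible chain cannot carry such a clock, but it can carry a delay whose length fluctuates by only about $n/\sqrt k$. Placing the unknown transitions behind this delay leaves about $n/\sqrt k$ observations.

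## 6 Conclusion

An arbitrary start multiplies the sample complexity of Markov prediction by the number of states, and by its square root under reversibility. The first factor comes from persistent phase and the second from transient delay. Both are captured by the marginal envelope, and suffix averaging adapts to them without tuning.

Some questions remain. For hidden Markov models, our bounds differ by up to a logarithmic factor when $n$ is close to $\Delta$, and we make no claim of computational efficiency. For higher-order chains, we have not optimized the dependence of the constants on $m$.

## Appendix A. Related work

### A.1 Last-step prediction without mixing

Falahatgar et al. [3] obtained the rate $(\log\log n)/n$ for two-state chains. Hao et al. [4] extended the lower bound to larger state spaces and studied estimation when the transition probabilities are bounded below. Han, Jana and Wu [5] proved (1) and its higher-order analogue. Han, Jiang and Wu [6] treated stationary hidden Markov and renewal processes, and Chen and Ma [2] recently gave a polynomial-time predictor for stationary renewal processes.

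We use three ideas from this literature. The first is suffix averaging [5], which adapts the averaging argument of Yang and Barron [11]. The second is to code the hidden path together with the observations [6]. The third is to enter a hard subchain at a random time, which produces the logarithm in the lower bound [5]. The reductions in [5, 6] rely on stationarity, and our results quantify exactly what changes without it.

### A.2 Time-averaged and batch guarantees

Compression bounds hold from any initial state, but control the loss summed over time. The short-memory guarantee of Sharan et al. [9] is also a time average. Bondaschi and Gastpar [1] study the role of the initial law when many independently restarted sequences are available. Our setting has one trajectory and one prescribed prediction time. Theorem 4 shows that the loss at that time can be polynomially larger than the optimal average loss.

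### A.3 Hitting times and periodic structure

Norris, Peres and Zhai [8] bound the probability of first visiting a given state at time $t$ by $k/t$ in general, and by $O(\sqrt k/t)$ for reversible chains and $t$ at least a constant multiple of $k$. Their extremal examples use cycles and birth chains, and we use the same timing devices. They also consider sums of maximal transition probabilities, which they bound in terms of the stationary law.

Our proof of Theorem 1 adapts the representation of reversible hitting times by mixtures of sums of geometric or exponential variables [7, 8]. We derive from it a pointwise comparison between marginals at different times. Proposition 1 is the classical periodic limit theorem, expressed through the weights of [10].

## Appendix B. Proofs for Section 3

### B.1 Proof of Lemma 1

Let $\nu(z)=\max_{n/2<t\le n}\mathbb P(Z_t=z)$. For $j<w$ we have $n-j>n/2$. By the Markov property and nonnegativity,

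$$
\mathbb E f_j(Z_{n-j},X_{n-j+1}^n)=\sum_z\mathbb P(Z_{n-j}=z)\,\mathbb E_zf_j(z,Y_1^j)\le\sum_z\nu(z)\,\mathbb E_zf_j(z,Y_1^j).
$$

Sum over $j$ and use $\sum_z\nu(z)=\kappa_n$. ∎

### B.2 Proof of Proposition 1

Let $\pi_i$ be the stationary law of class $i$. Condition on the time and state of entry into the recurrent set, and apply the limit theorem for irreducible periodic chains. For $z\in S_{i,v}$, dominated convergence gives

$$
\mathbb P(Z_t=z)-d_i\pi_i(z)\,b_{i,v-t}\to0.
$$

The probability of each transient state tends to zero. For large $n$, the interval $(n/2,n]$ contains every residue modulo $d_i$. The maximum over this interval thus tends to $d_i\pi_i(z)\max_ub_{i,u}$. Summing over $z$ proves the claim. ∎

### B.3 Proof of Theorem 1

Let $P$ be the transition matrix, $\pi$ its stationary law and $\mu$ the law of $Z_1$. The matrix $A=P^2$ is self-adjoint and positive semidefinite on $L^2(\pi)$.

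**A positive representation.** Decompose a path from $x$ to $y$ at its last visit to $v_0=x$, then at its last visit to the next state $v_1$, and so on. This gives

$$
A^t(x,y)=\sum_{v_0,\dots,v_j}\ \prod_{i=1}^jA(v_{i-1},v_i)\sum_{t_0+\dots+t_j=t-j}\ \prod_{i=0}^jA_i^{t_i}(v_i,v_i).
$$

The outer sum runs over sequences of distinct states from $x$ to $y$, so $j<k$. The matrix $A_i$ is the principal submatrix obtained by deleting $v_0,\dots,v_{i-1}$. It is diagonally similar to a symmetric matrix with spectrum in $[0,1]$. Hence $A_i^s(v_i,v_i)$ is the $s$th moment of a probability measure on $[0,1]$.

Let $(U_0,\dots,U_j)$ be uniform on the simplex. When $\sum_it_i=t-j$, we have $\mathbb E\prod_iU_i^{t_i}=j!\prod_it_i!/t!$. The multinomial theorem then gives

$$
\sum_{t_0+\dots+t_j=t-j}\ \prod_i\lambda_i^{t_i}=\binom tj\,\mathbb E\Big(\sum_iU_i\lambda_i\Big)^{t-j}.
$$

Consequently, for every law $\nu$ and state $y$, there are nonnegative measures $\sigma_j$ on $[0,1]$, independent of $t$, such that

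$$
(\nu A^t)(y)=\sum_{j<k}\int\binom tj\lambda^{t-j}\,d\sigma_j(\lambda),\qquad t\ge k.\tag{2}
$$

**Comparison within a window.** Take integers $2k\le a\le b$ with $b-a\le a/\sqrt k$. The value $\lambda=0$ contributes nothing to (2). For $\lambda>0$, regard $\varphi(t)=\log[\binom tj\lambda^{t-j}]$ as a function of real $t\in[a,b]$. It satisfies

$$
\varphi''(t)=-\sum_{i<j}(t-i)^{-2}\ge-4k/a^2.
$$

Thus $\varphi$ exceeds its chord on $[a,b]$ by at most $(4k/a^2)(b-a)^2/8\le1/2$. Exponentiating and integrating in (2) yields the pointwise inequality

$$
\nu A^t\le\sqrt e\,(\nu A^a+\nu A^b),\qquad a\le t\le b.\tag{3}
$$

**Covering the second half.** Put $u_0=\lfloor n/4\rfloor\ge2k$. For $n/2<t\le n$, the law of $Z_t$ is $\nu A^u$ for some $\nu\in\{\mu,\mu P\}$ and $u_0\le u\le2u_0+1$. Cover this range by consecutive intervals of length $\lfloor u_0/\sqrt k\rfloor\ge u_0/(2\sqrt k)$, starting at $u_0$. These intervals have at most $4\sqrt k+2\le6\sqrt k$ endpoints in total.

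By (3), the envelope is at most $\sqrt e$ times the sum of the endpoint laws for the two choices of $\nu$. Therefore $\kappa_n\le12\sqrt{ek}\le20\sqrt k$. ∎

## Appendix C. Proofs for Section 4

### C.1 Proof of Theorem 2

We first bound the cumulative excess loss for independent samples.

**Lemma 2 (Loss above a threshold).** *Let $p$ be a law on $k$ letters, and let $L_r$ be the KL loss of the add-one estimator based on $r$ independent samples from $p$. For an integer $M\ge1$, put $s=(k/M)(1+k/M)$ and $\tau=\log(1+s)$. Then $\tau\le2\psi(M/k)$ and*

$$
\sum_{r\ge0}\mathbb E(L_r-\tau)_+\le CM\psi(M/k).
$$

*Proof.* The first claim follows from $1+s\le(1+k/M)^2$. Let $N_x$ be the counts in $r$ samples, and set

$$
V_r=(r+k)\sum_x\frac{p_x^2}{N_x+1}.
$$

Jensen's inequality gives $0\le L_r\le\log V_r$. For $p_x>0$ we have $\mathbb E(N_x+1)^{-1}\le((r+1)p_x)^{-1}$, so $\mathbb EV_r\le(r+k)/(r+1)$. Hence

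$$
\sum_{r<M}\mathbb EL_r\le\log\binom{M+k-1}{M}\le M\log\Big(1+\frac kM\Big)+k\log\Big(1+\frac Mk\Big)=M\psi(M/k).\tag{4}
$$

Now let $r\ge M$. Put $\lambda_x=rp_x$ and $\Gamma_x=(\lambda_x-N_x-1)^2/(N_x+1)$. Expanding the squares gives

$$
V_r=\Big(1+\frac kr\Big)\Big(1+\frac{\sum_x\Gamma_x-k}{r}\Big).\tag{5}
$$

We claim that $\mathbb E\Gamma_x^2\le C$. If $\lambda_x<1$, then $\Gamma_x\le N_x+1$, whose second moment is at most $5$. Suppose that $\lambda_x\ge1$. The event $N_x<\lambda_x/2$ has probability at most $e^{-\lambda_x/8}$, and $\Gamma_x\le\lambda_x^2$ on it. Off this event, $\Gamma_x\le2(\lambda_x-N_x-1)^2/\lambda_x$. The binomial fourth-moment bound $\mathbb E(\lambda_x-N_x-1)^4\le C\lambda_x^2$ now proves the claim.

By (5) and Minkowski's inequality,

$$
\big(\mathbb E(V_r-1)^2\big)^{1/2}\le C\,\frac kr\Big(1+\frac kr\Big)\le\frac{CsM}{r}.
$$

We also have

$$
(L_r-\tau)_+\le\frac{(V_r-1-s)_+}{1+s}\le\frac{(V_r-1)^2}{4s(1+s)}.
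$$

Since $\sum_{r\ge M}r^{-2}\le2/M$, the terms with $r\ge M$ contribute at most $CMs/(1+s)\le CM\tau$. Together with (4), this proves the lemma. ∎

Let $K=k^m$. Suppose first that $M=\lfloor w/(\kappa_nK)\rfloor\ge1$, and take $\tau$ from Lemma 2. By convexity, the risk of Algorithm 1 is at most

$$
\tau+\frac1w\sum_{j<w}\mathbb E\big(\mathrm{KL}(p_{Z_n}\|\widehat p_j)-\tau\big)_+.
$$

The expression inside the $j$th expectation is a nonnegative function $f_j$ of $(Z_{n-j},X_{n-j+1}^n)$, so Lemma 1 applies.

Generate a trajectory under $\mathbb P_z$ by giving each context $y$ an infinite list of independent draws from $p_y$, and using the next unused draw at each visit. Let $L_{y,r}$ be the add-one loss based on the first $r$ draws in that list. If after $j$ steps the chain is at $y$ and has used $r$ of its draws, then $f_j=(L_{y,r}-\tau)_+$. Each pair $(y,r)$ occurs for at most one $j$. Thus, on every trajectory,

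$$
\sum_{j<w}f_j\le\sum_y\sum_{r\ge0}(L_{y,r}-\tau)_+.
$$

Lemmas 1 and 2 bound the risk by

$$
\tau+C\,\frac{\kappa_nKM}{w}\,\psi(M/k)\le C'\psi(M/k).
$$

The theorem follows in this case because $M\ge n/(4\kappa_nK)$.

If $M=0$, then $n<2\kappa_nK\le2K^2$. Every predicted probability is at least $1/(n+k)$, so the loss is at most $\log(n+k)\le Cm\log k$. This suffices because $\psi(n/(\kappa_nKk))\ge\log(1+k/2)$. ∎

### C.2 Proof of Theorem 3

For each $j<w$, the true predictive law equals

$$
\mathbb E\Big[\mathbb P_{Z_{n-j}}\big(\cdot\mid X_{n-j+1}^n\big)\,\Big|\,X_1^n\Big].
$$

By convexity of KL in each argument, the risk is at most the left side of Lemma 1 with

$$
f_j(z,y_1^j)=\mathrm{KL}\big(\mathbb P_z(\cdot\mid y_1^j)\,\|\,Q(\cdot\mid y_1^j)\big).
$$

The chain rule gives $\mathbb E_z\sum_{j<w}f_j=\mathrm{KL}(\mathbb P_z(Y_1^w\in\cdot)\|Q)\le R$. This proves the first claim.

For the second claim, draw the starting state uniformly. Independently draw every transition row and every emission row uniformly from its simplex. Let $Q$ be the resulting law of the next $w$ letters.

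Fix a hidden path from $z$ and its letters. Suppose that a row with $a$ entries is used $N\le w$ times, and let $B$ be the multinomial coefficient of its outcome counts. The row contributes at most $1/B$ to the true probability. Its contribution to the mixture probability is

$$
\frac1B\binom{N+a-1}{a-1}^{-1}\ge\frac{(w+1)^{-(a-1)}}{B}.
$$

Multiplying over rows and summing over hidden paths gives

$$
\mathbb P_z(y_1^w)\le k\,(w+1)^{k(k+\ell-2)}\,Q(y_1^w).
$$

The logarithm of this factor is at most $k(k+\ell)\log(n+1)$. ∎

## Appendix D. Proofs for Section 5

### D.1 Upper bounds

For $\mathcal M_{k,m}$, use Theorem 2 with $\kappa_n\le k^m$. For $\mathcal R_k$ and $n\ge8k$, combine Theorems 1 and 2. For $n<8k$, both $\psi(n/k^3)$ and $\psi(n/k^{5/2})$ have order $\log k$, so the general bound suffices. For $\mathcal H_{k,\ell}$, use Theorem 3 with $\kappa_n\le k$.

### D.2 A common reduction for the lower bounds

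Fix a finite set of *cells* and a set $G$ of size $g$. Each cell $e$ has an unknown law $\theta_e$ on $G$. In a *cell experiment*, cells $e_1,\dots,e_r$, a target cell $e_*$ and any side information are drawn from a joint law that does not depend on $\theta$. Outcomes $\xi_u\sim\theta_{e_u}$ are then drawn independently. An observer sees all these variables, outputs a law $\widehat\theta$, and incurs loss $\mathrm{KL}(\theta_{e_*}\|\widehat\theta)$. Let $N=|\{u:e_u=e_*\}|$.

**Lemma 3 (Cell risk).** *Let the $\theta_e$ be drawn independently.*

*(a) If $g=2$ and each Bernoulli parameter is uniform on $[0,1]$, the expected loss is at least $1/(3(\mathbb EN+2))$.*

*(b) If each $\theta_e$ is a uniformly chosen point mass, the expected loss is at least $(1-\mathbb EN)\log g$.*

*Proof.* Condition on the cells and the side information. In (a), the expected posterior variance of the target parameter is $1/(6(N+2))$. Pinsker's inequality bounds the loss below by twice the squared error, and Jensen's inequality finishes the proof. In (b), the target point remains uniform when $N=0$, so the conditional expected loss is at least $\log g$. Finally, $\mathbb P(N=0)\ge1-\mathbb EN$. ∎

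Let $H\ge1$ be an integer and let $D\ge1$. Call a family of sources indexed by $\theta$ *$(H,D,g)$-hard* if there are disjoint events $E_0,\dots,E_{H-1}$ with the following properties.

- The probability of each $E_r$ is independent of $\theta$ and at least $1/(12H)$.
- Conditionally on $E_r$, every predictor yields an observer with no larger expected loss in a cell experiment satisfying $\mathbb EN\le rg^2/D+1/4$.

**Lemma 4 (Hard families).** *A class containing an $(H,D,2)$-hard family has risk at least $\frac{D}{144H}\log(1+H/D)$. Suppose that it contains an $(H,D,g)$-hard family for every power of two $2\le g\le g_{\max}$, where $g_{\max}\ge\max\{2,D^\alpha\}$ is a power of two and $\alpha>0$. Then its risk is at least $c_\alpha\psi(H/D)$.*

*Proof.* By Lemma 3(a), the Bayes risk for $g=2$ is at least

$$
\frac1{12H}\sum_{r<H}\frac{D}{12(r+D)}\ge\frac D{144H}\log\Big(1+\frac HD\Big).
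$$

If $D<16H$, this is already at least $c\,\psi(H/D)$.

Otherwise, let $g\ge2$ be the largest power of two not exceeding $\min\{g_{\max},\sqrt{D/(4H)}\}$. Then $\mathbb EN\le1/2$ on every $E_r$, and Lemma 3(b) gives risk at least $(\log g)/24$. Either $g=g_{\max}\ge(D/H)^\alpha$, or $g^3\ge4g>\sqrt{D/H}$. In both cases $\log g\ge c_\alpha\log(1+D/H)$. The two bounds together give the claim. ∎

We make two further reductions for Theorem 4.

First, for a fixed predictor, the risk on a Markov source is lower semicontinuous in the initial and transition probabilities. Indeed, it is a finite sum of terms $\mathbb P(x_1^n)\,\mathrm{KL}(p_{z_n}\|\widehat Q(\cdot\mid x_1^n))$, with $0\cdot\infty=0$. A class and its closure therefore have the same minimax risk. In particular, requiring positive next-letter probabilities does not change the risk.

Second, we may assume that $k$ exceeds a large absolute constant. For bounded $k\ge3$, the claimed rates have order $\log(1+n)/n$, with constants depending on $m$. For large $n$ this lower bound follows from Section 2.1, since $\mathcal R_k\subset\mathcal M_{k,m}$. For bounded $n$, two distinct i.i.d. sources of full support give a constant lower bound.

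### D.3 Proof of Theorem 4 for chains of order $m$

**The source.** Let $b\ge4$ be the largest power of two at most $k/4$. Choose disjoint subalphabets $\mathsf W,\mathsf F,\mathsf A,\mathsf B$ of size $b$. For a power of two $2\le g\le b$, identify $\mathsf B$ with $[b/g]\times G$. The cells are the elements of $\mathsf A^m\times[b/g]$.

Put $d=b^m$, $D=b^{m+1}$ and $H=\lceil(n+1)/d\rceil$. Let $\omega\in\mathsf W^d$ be a de Bruijn word, so that its $d$ cyclic windows of length $m$ are distinct. Let $\gamma$ consist of the first $d-m-1\ge1$ letters of a copy of $\omega$ over $\mathsf F$. The source runs in rounds of length $d$.

- An *idle* round writes $\omega$.
- An *active* round writes $\gamma$, then a uniform word $x\in\mathsf A^m$, and then one letter $(i,\sigma)\in\mathsf B$. Here $i$ is uniform and $\sigma\sim\theta_{x,i}$.

Round $0$ is idle. After an idle round, the next round is active with probability $1/H$. All rounds after an active round are active.

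This is a time-homogeneous chain of order $m$. A context lying entirely in $\mathsf W$, or entirely in $\mathsf F$, determines the position in the round because the windows are distinct. Any other context ending in $\mathsf F$ or $\mathsf A$ determines the position through the length of its final run in that subalphabet. A context ending in $\mathsf B$ marks the end of a round. The next-letter law depends only on the type of round and the position, except at the last letter of an active round. There it depends on $x$, which is the current context. Unused contexts receive arbitrary laws.

Let $X_1^{n+1}$ be the last $n+1$ letters of rounds $1,\dots,H$. Discarding the earlier letters changes only the initial law.

**Hardness.** Let $E_r$ be the event that round $H-r$ is the first active round. For $0\le r<H$,

$$
\mathbb P(E_r)=\frac1H\Big(1-\frac1H\Big)^{H-r-1}\ge\frac1{eH}.\tag{6}
$$

On $E_r$, the earlier active rounds supply at most $r$ observations from independent uniform cells. The letter $X_{n+1}$ ends an active round. Take its cell $(x,i)$ as the target, and let the observer output $\widehat Q$ conditioned on $\{i\}\times G$. By the chain rule for KL, the observer's loss averaged over $i$ is at most the predictor's loss. Moreover, $\mathbb EN\le rg/D$.

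The family is therefore $(H,D,g)$-hard. Lemma 4, with $g_{\max}=b$ and $\alpha=1/(m+1)$, gives risk at least $c_m\psi(H/D)$.

If $n\ge d$, then $H/D\le2n/b^{2m+1}$, and the claim follows from $b>k/8$. If $n<d$, then $H=1$. In that case $\psi(H/D)\ge\log D$, while $\psi(n/k^{2m+1})\le C_m\log k$. ∎

### D.4 Proof of Theorem 4 for reversible chains

**A symmetric block.** Let $b\ge8$ be the largest power of two at most $k/2$, and put $D=b^2/2$. For a power of two $2\le g\le b/4$, let $G=\mathbb Z_2^{\log_2g}$ and $a=b/g$. The block has state space $[a]\times G$. Its cells are the unordered pairs $\{i,i'\}$, where $i=i'$ is allowed.

From $(i,\sigma)$, choose $i'$ uniformly, draw $\xi\sim\theta_{\{i,i'\}}$, and move to $(i',\sigma+\xi)$. The probability of moving to $(i',\sigma')$ is $\theta_{\{i,i'\}}(\sigma+\sigma')/a$, so the transition matrix is symmetric.

Suppose that $r$ block transitions have been observed, starting from $(1,0)$. Write $i_0=1$. The indices $i_1,\dots,i_{r+1}$ are independent and uniform, whatever $\theta$ is. Take $\{i_r,i_{r+1}\}$ as the target. Conditioning $\widehat Q$ on $\{i_{r+1}\}\times G$ and translating by the current group element gives an observer with no larger expected loss.

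For $u<r$, the cell $\{i_{u-1},i_u\}$ equals the target with probability at most $2/a^2$. For $u=r$, the probability is $1/a$. Hence

$$
\mathbb EN\le\frac{2r}{a^2}+\frac1a\le\frac{rg^2}{D}+\frac14.\tag{7}
$$

**The delay.** Put $q=b-1$ and add states $0,\dots,q$. Each advances with probability $\rho\in(0,1)$ and otherwise stays in place. Advancing from $q$ leads to the block state $(1,0)$. The remaining $k-2b$ states move to $0$ and are never visited.

This chain lies in the closure of $\mathcal R_k$. To see this, mix each $\theta_e$ with the uniform law using a small weight $\eta>0$. Give the reverse of each one-way edge probability $\eta$, and rescale the rest of the affected row. The resulting chain is irreducible. The states outside the block form a tree attached at one block state, so every simple cycle of length at least three lies in the block. The two directions of such a cycle have equal probability, because the block was symmetric and both directions acquire the same row scalings. Kolmogorov's criterion gives reversibility. Now let $\eta\to0$.

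**The case $n\ge2k$.** Start at $X_1=0$. Put $n'=n-2$, $\rho=q/n'\le1/2$ and $H=\lceil n'/(2\sqrt q)\rceil$. Let $E_r$ be the event that the block is first entered at time $n-r$. Then

$$
\mathbb P(E_r)=\rho\beta_r,\qquad\beta_r=\mathbb P\big(\mathrm{Bin}(n'-r,\rho)=q\big).
$$

The standard Stirling bound for a binomial at its integer mean gives $\beta_0\ge(8n'\rho(1-\rho))^{-1/2}\ge(8q)^{-1/2}$. For $r\le n'/2$,

$$
\frac{\beta_{r+1}}{\beta_r}=1-\frac{qr}{(n'-r)(n'-q)}\ge1-\frac{4qr}{n'^2}.
$$

For $r<H$, it follows that $\beta_r\ge\beta_0(1-2qr^2/n'^2)\ge\beta_0/2$. Therefore

$$
\mathbb P(E_r)\ge\frac{\sqrt q}{2\sqrt8\,n'}\ge\frac1{12H}.
$$

The path through the delay is side information that does not depend on $\theta$. By (7), the family is $(H,D,g)$-hard. Since $b/4\ge D^{1/5}$, Lemma 4 gives risk at least $c\,\psi(H/D)$. The claim follows from $H\le Cn/\sqrt k$ and $D\ge ck^2$.

**The case $n<2k$.** Start at $(1,0)$, so that $r=n-1$. Take the largest power of two $g$ with $g^2\le D/(8k)$. Then $\sqrt k/32\le g\le b/4$, and (7) gives $\mathbb EN\le1/2$. For large $k$, Lemma 3(b) gives risk at least $c\log k$. This suffices because $\psi(n/k^{5/2})\le C\log k$. ∎

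### D.5 Proof of Theorem 5

Let $a=2^h\ge2$ be the largest power of two at most $k/10$. Put $d=2a\ge2h+2$, $H=\lceil(n+1)/d\rceil$ and $G=\{0,1\}$. Use idle and active rounds of length $d$, with the activation rule and alignment of Appendix D.3. An idle round passes through $d$ hidden states that emit $1$.

An active round begins with a nonempty line of states that emit $0$, whose length is chosen so that the round has length $d$. It then emits a uniform word $i\in\{0,1\}^h$. This takes fewer than $2a$ states: each nonempty prefix is a state and emits its last bit. The round ends in one of two ways.

1. **Unknown transitions.** From the state $i$, move to the state labelled by the word $(i',\sigma)\in\{0,1\}^{h+1}$ with probability $\theta_{i,i'}(\sigma)/a$. A state labelled by a word emits its first bit and moves to the state labelled by the remaining suffix. This uses fewer than $4a$ further states and has $D=a^2$ cells.
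2. **Unknown emissions.** From the state $i$, move to a new state indexed by $i$. Identify $2\lfloor\ell/2\rfloor$ letters with pairs $(i',\sigma)$, and let this state emit $(i',\sigma)$ with probability $\theta_{i,i'}(\sigma)/\lfloor\ell/2\rfloor$. This uses $a$ further states and has $D=a\lfloor\ell/2\rfloor$ cells.

Both models have at most $10a\le k$ hidden states. Since $n\ge d$, the observations include the first letter of the last round, and this letter reveals whether the round is active. If it is active, the true law of $X_{n+1}$ given $X_1^n$ is $\theta_{i,i'}$ in the first model. In the second model it is the emission law indexed by $i$.

The events $E_r$ satisfy (6). Conditioning $\widehat Q$ on the two letters of the target cell gives a cell experiment with $\mathbb EN\le r/D$. Both families are therefore $(H,D,2)$-hard.

Choose the model with the larger $D$, so that $D\ge ck(k+\ell)$. Since $H\le2n/d$ and $d>k/10$, we have $H/D\le Cn/\Delta$. The first part of Lemma 4 gives

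$$
\mathrm{Risk}_n(\mathcal H_{k,\ell})\ge c\,\frac\Delta n\log\Big(1+\frac n\Delta\Big).
$$

Together with Appendix D.1, this proves the theorem. ∎
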